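\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage{algpseudocode,algorithm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\bv}[1]{\boldsymbol{#1}}

\title{On tridiagonal Laplacians with prescribed spectrum and prescribed asymmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{65F18, 15A18}
\keywords{Inverse eigenvalue problem, tridiagonal Laplacian, left null vector, synchronization}

\begin{document}

\begin{abstract}
Dieci, Elia and Pugliese proved that every list $0=\lam_1<\lam_2<\dots<\lam_N$ is the spectrum of a tridiagonal Laplacian, with no control on its asymmetry. We show that one can also require the forward weight of every link to be a given $\gamma\ge1$ times the backward weight, provided that
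\[
\sum_{i\ne 1,k}\log\frac{\lam_i+\lam_k}{|\lam_i-\lam_k|}\le\eps_0(k+N\log\gamma),\qquad k=2,\dots,N,
\]
where $\eps_0$ is a small absolute constant. Every list satisfies this for large $\gamma$. For $\gamma=1$ we obtain a symmetric Laplacian, for instance whenever $\lam_k/k^p$ is nondecreasing, with $p$ a large absolute constant. The condition is only sufficient, but it is sharp up to the constant: with $\pi$ in place of $\eps_0$ the statement fails for every $N\ge3$ and every $\gamma\ge1$.
\end{abstract}
\maketitle

\noindent{\bf Notation}. Throughout, $N\ge3$ and $n=N-1$. Vectors are bold, $\bv e=(1,\dots,1)^T$, the $\bv e_k$ are the coordinate vectors, and $\|\cdot\|$ is the $2$-norm. Submatrices are written $A(i{:}j,k{:}l)$. For integers $j\ne k$, \emph{in either order}, $(j,k]$ is the set of integers between them, with $k$ included and $j$ excluded. We write $X\lesssim Y$ if $X\le CY$ for a constant $C$ that depends on no parameter.

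\section{A linear algebra problem with two null vectors}

This paper concerns the following question: ``\emph{Given $0=\lam_1<\lam_2<\dots<\lam_N$ and $\gamma\ge1$, is there a tridiagonal Laplacian with these eigenvalues in which the forward weight of every link is $\gamma$ times the backward weight?}'' Fixing the ratios of the weights amounts to prescribing the left null vector in addition to the right null vector $\bv e$. For $\gamma=1$, one asks for a symmetric matrix.

Without the constraint on the ratios the answer is always yes, by the main result of Dieci, Elia and Pugliese \cite[Theorems 2.3 and 2.7]{DEP}. There one has $2(N-1)$ weights for $N-1$ eigenvalues. With the ratios fixed no spare parameter is left, and the answer depends on the spectrum. For example, symmetry forces $\lam_N/\lam_2\ge\cot^2\frac{\pi}{2N}$ \cite[Theorem 3.3]{DEP}. We measure how crowded the spectrum is near $\lam_k$ by
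\begin{equation}\label{Phi}
\Phi_k=\sum_{i\ne1,k}\log\frac{\lam_i+\lam_k}{|\lam_i-\lam_k|}\quad(2\le k\le N),\qquad \Phi=\max_k\Phi_k .
\end{equation}

Our main result, Theorem \ref{Main}, gives a solution whenever $\Phi_k\le\eps_0(k+N\log\gamma)$ for all $k$, with $\eps_0>0$ absolute. It also allows certain nonconstant ratios. In particular:
\begin{itemize}
\item[(i)] Every list as above is realized with ratio $\gamma$ on all links as soon as $\log\gamma\ge\Phi/(\eps_0N)$. This contains the existence theorem of \cite{DEP}.
\item[(ii)] There is an absolute $p$ such that a symmetric solution exists whenever $\lam_k/k^p$ is nondecreasing.
\end{itemize}
In the other direction, the theorem fails with $\pi$ in place of $\eps_0$, for each $N$ and $\gamma$, and (ii) fails with $p=2$. Moreover, if $\lam_N/\lam_2\le\kappa$ and $N\ge4\sqrt\kappa$, then $\Phi/N$ is, up to a factor depending on $\kappa$, the logarithm of the least asymmetry possible for the given spectrum.

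The rest of this section covers earlier work and background. Section \ref{Inverse} contains the construction and its justification, Section \ref{Limits} the limitations and the consequences for networks, and Section \ref{Concl} what remains open.

\subsection{Earlier work}
The spectra of symmetric tridiagonal Laplacians are known for $N=3$ \cite{DEP,FGL} and for $N=4$ \cite{EJT}. The general case is listed as open in \cite{FGL}, and local perturbation results for all $N$ are in \cite{CFGL}. The degenerate list $\lam_2=\dots=\lam_N$, which forces some weights to vanish, is treated in \cite{DEP2}.

By Lemma \ref{Reduce} below, ours is a multiplicative inverse eigenvalue problem. Friedland \cite{Fr} showed that such problems have complex solutions when the principal minors are nonzero. For real solutions see Hadeler \cite{Ha} and de Oliveira \cite{Ol}. The sufficient conditions of that kind known to us compare each gap with the size of the off-diagonal entries. Here those entries stay fixed, while relative gaps of order $1/N$ are allowed.

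Two ideas in the proof are borrowed. Placing close eigenvalues at distant sites by a Diophantine rule goes back to Craig \cite{Cr} and P\"oschel \cite{Po}, who used KAM iteration for weakly coupled Schr\"odinger operators. The triangular bases of Lemma \ref{Eigvec} are a form of the bidiagonal coordinates of Leite, Saldanha and Tomei \cite{LST}. For $\gamma$ near $1$ our coupling is not weak, and we replace the iteration by a comparison of the eigenvectors with the resolvent on the negative axis.

\subsection{Ratios and diagonal scalings}
\begin{defn}
Following \cite{DEP}, a tridiagonal $L\in\R^{N\times N}$ is \emph{network tridiagonal} if $L\bv e=0$ and the weights $\omega_k^+=-L(k,k+1)$ and $\omega_k^-=-L(k+1,k)$, $1\le k\le n$, are positive. Its \emph{ratios} are $r_k=\omega_k^+/\omega_k^-$, and its \emph{asymmetry} is $\gamma(L)=\max_k\max(r_k,1/r_k)$.
\end{defn}

The left null vector $\bv\mu$ of $L$ is given by $\mu_{k+1}=r_k\mu_k$. Let $K$ be the symmetric tridiagonal $n\times n$ matrix with
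\begin{equation}\label{K}
K(k,k)=1,\qquad K(k,k+1)=-t_k,\qquad t_k=\Big(\frac{r_{k+1}}{(1+r_k)(1+r_{k+1})}\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{Reduce}
Let $d_k=\omega_k^++\omega_k^-$ and $D=\diag(d_k)$. The eigenvalues of $L$ are $0$ and those of $D^{1/2}KD^{1/2}$.
\end{lemma}
\begin{proof}
If $z_k=y_{k+1}-y_k$, then, omitting terms that are out of range,
\[
(L\bv y)_{k+1}-(L\bv y)_k=-\omega^-_{k-1}z_{k-1}+d_kz_k-\omega^+_{k+1}z_{k+1}.
\]
So $L$ acts on $\R^N/\R\bv e$ as a tridiagonal matrix with diagonal $d_k$, whose opposite off-diagonal entries have products $\omega_k^-\omega_{k+1}^+=t_k^2d_kd_{k+1}$. These data determine the characteristic polynomial.
\end{proof}

\subsection{Synchronization}
The motivation in \cite{DEP} is a chain of identical agents coupled through $L$. By the Master Stability Function (MSF) criterion \cite{PC}, a synchronous orbit is transversally linearly stable if $\lam_2,\dots,\lam_N$ lie in an interval $[\eta_1,\eta_2]$ on which the MSF is negative. The interval does not depend on $L$. One therefore chooses eigenvalues in it and solves the inverse problem. Our results estimate how asymmetric the resulting links have to be.

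\section{The inverse problem with prescribed ratios}\label{Inverse}

We seek a positive diagonal $D$ such that $D^{1/2}KD^{1/2}$ has eigenvalues $\lam_2,\dots,\lam_N$. We start from a diagonal matrix and switch the coupling on. The order of the eigenvalues along the initial diagonal is what makes this work.

\subsection{The construction}

\begin{algorithm}[H]
\caption{{\tt TridGivenRatios}}\label{Algo}
\begin{algorithmic}[1]
\State Form $K$ as in \eqref{K}, and let $K_\tau=I+\tau(K-I)$ for $0\le\tau\le1$.
\State Let $\phi=(\sqrt5-1)/2$, and let $\sigma(k)$ be the rank, in increasing order, of the fractional part $\{k\phi\}$ among $\{\phi\},\dots,\{n\phi\}$. Set $x_k=\lam_{\sigma(k)+1}$.
\State Starting from $D=\diag(x_k)$ at $\tau=0$, continue $D=\diag(d_k)$ up to $\tau=1$ so that $M=D^{1/2}K_\tau D^{1/2}$ keeps the eigenvalues $x_1,\dots,x_n$.
\State Return the weights $\omega_k^-=d_k/(1+r_k)$ and $\omega_k^+=r_k\omega_k^-$.
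\end{algorithmic}
\end{algorithm}

\begin{thm}\label{Main}
There is an absolute constant $\eps_0>0$ with the following property. Let $N\ge3$ and $\gamma\ge1$. Let $r_1,\dots,r_{N-1}>0$ and $0=\lam_1<\lam_2<\dots<\lam_N$ satisfy
\begin{align}
\frac{r_{k+1}}{(1+r_k)(1+r_{k+1})}&\le\frac{\gamma}{(1+\gamma)^2},&&1\le k\le N-2,\label{HypR}\\
\Phi_k&\le\eps_0(k+N\log\gamma),&&2\le k\le N.\label{HypS}
\end{align}
Then Step 3 of Algorithm \ref{Algo} reaches $\tau=1$ along a smooth curve. The result is a network tridiagonal matrix with eigenvalues $\lam_1,\dots,\lam_N$ and ratios $r_1,\dots,r_{N-1}$.
\end{thm}

\begin{rem}
Condition \eqref{HypR} holds if all $r_k=\gamma$. With $\gamma=1$ it holds for every nonincreasing sequence $r_k$, that is, for every positive log-concave left null vector.
\end{rem}

We first fix the notation for the proof. Put $\xi=\frac12\log\gamma$, except that $\xi=1$ if $1<\frac12\log\gamma<20$. For $j\ne k$ define
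\begin{gather*}
s_k=\sigma(k)+\xi n,\qquad \ell_k=\frac{n}{s_k},\qquad F_{jk}=\log\frac{x_j+x_k}{|x_j-x_k|},\\
\varrho_{jk}=\min\Big(\frac{x_j}{x_k},\frac{x_k}{x_j}\Big),\qquad S_{jk}=\max\Big(\frac{s_j}{s_k},\frac{s_k}{s_j}\Big).
\end{gather*}
The $s_k$ are ordered as the $x_k$ are. One may think of $\ell_k$ as the length over which the eigenvector for $x_k$ decays. Let $\eps=80\eps_0$. Since $\sigma(j)+1+N\log\gamma\le80s_j$, the hypotheses give
\begin{equation}\label{Hyp}
t_k\le\frac1{2\cosh\xi},\qquad \sum_{l\ne j}F_{jl}\le\eps s_j,\qquad\text{and either $\xi\le1$ or $\xi\ge20$.}
\end{equation}
In particular $t_k\le\frac12$, so $K_\tau$ is positive definite. We assume $\eps\le9^{-40}$, and decrease $\eps$ further in Section \ref{Closing}.

A \emph{solution at $\tau$} is a positive diagonal $D$ for which $M$ has eigenvalues $x_1,\dots,x_n$. Given one, let $\bv u_k$ be a unit eigenvector for $x_k$, let $U=[\bv u_1,\dots,\bv u_n]$, and let $U_k=U(1{:}k,1{:}k)$. For $\theta>0$ set
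\[
R_k^-(\theta)=\frac{\det\big(\theta I+M(1{:}k-1,1{:}k-1)\big)}{\prod_{l<k}(\theta+x_l)},\qquad
R_k^+(\theta)=\frac{\det\big(\theta I+M(k+1{:}n,k+1{:}n)\big)}{\prod_{l>k}(\theta+x_l)} .
\]
Empty determinants equal $1$.

\begin{defn}\label{Loc}
A solution is \emph{localized} if, for all $j$ and $k$,
\begin{itemize}
\item[(a)] $u_k(k)^2\ge\frac34$;
\item[(b)] $\frac12(\det U_{k-1})^2\le(\det U_k)^2\le2(\det U_{k-1})^2$;
\item[(c)] $R_k^\pm(x_j)\ge\frac12\min(1,s_j/s_k)$. This is required only when $\xi\le1$.
\end{itemize}
\end{defn}

The theorem rests on the next lemma, whose proof occupies Sections \ref{Ordering}--\ref{Closing}.

\begin{lemma}\label{Strict}
If $\eps$ is below an absolute constant, then a localized solution at any $\tau\in[0,1]$ satisfies all the inequalities of Definition \ref{Loc} strictly.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{Main}]
At $\tau=0$ the solution $D=\diag(x_k)$ is localized, with $U=I$ and $R_k^\pm=1$. At any solution, the derivative of the logarithm of the eigenvalue $x_j$ with respect to $\log d_k$ is $u_j(k)^2$. By (a), this Jacobian is strictly diagonally dominant at a localized solution, hence invertible. The implicit function theorem gives a unique smooth local branch of solutions through it. By Lemma \ref{Strict} and continuity, this branch stays localized for nearby $\tau$.

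All solutions have $d_k=M(k,k)\in[\lam_2,\lam_N]$. The eigenvalues are simple, so (a)--(c) are closed conditions. Thus the localized pairs $(\tau,D)$ form a compact set, and the branch starting at $\tau=0$ extends to $\tau=1$. Lemma \ref{Reduce} finishes the proof.
\end{proof}

\subsection{The ordering of the eigenvalues}\label{Ordering}

\begin{lemma}\label{Golden}
For $k\ne l$ we have
\begin{equation}\label{Dioph}
|k-l|\,|s_k-s_l|\ge n/18 .
\end{equation}
Any $m$ consecutive indices in $[1,n]$ include an index $l$ with $\sigma(l)\le18n/m$.
\end{lemma}
\begin{proof}
Let $q\ge1$ and let $p$ be the integer nearest to $q\phi$. Then $1\le|p^2+pq-q^2|=|p-q\phi|\,|p+q/\phi|$, so $|p-q\phi|\ge1/(3q)$.

Given $m$, take a convergent $p/q$ of $\phi$ with $m/2<q\le m$. This is possible because the denominators are Fibonacci numbers. As $|\phi-p/q|<q^{-2}$, any $q$ consecutive multiples of $\phi$ lie, modulo $1$, at distance less than $1/q$ from the respective points of a grid of mesh $1/q$. Hence $m$ consecutive multiples of $\phi$ leave no gap longer than $3/q<6/m$ on the circle.

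With $m=n$ we get $\frac1{3|k-l|}\le|\{k\phi\}-\{l\phi\}|\le\frac6n|\sigma(k)-\sigma(l)|$, which is \eqref{Dioph}. The points $0,\{\phi\},\dots,\{n\phi\}$ are at least $1/(3n)$ apart, so $\sigma(l)\le3n\{l\phi\}$. Among $m$ consecutive indices, one has $\{l\phi\}\le6/m$.
\end{proof}

\begin{lemma}\label{Gaps}
For $j\ne k$,
\begin{equation}\label{SumF}
2\varrho_{jk}\le\sum_{l\in(j,k]}F_{jl}\le18\eps\,\frac{|j-k|}{\ell_j}.
\end{equation}
If $S_{jk}\ge2$, then $\varrho_{jk}\le S_{jk}^{-40}$. Hence $\varrho_{jk}\lesssim S_{jk}^{-40}$ in all cases.
\end{lemma}
\begin{proof}
We have $F_{jk}=\log\frac{1+\varrho_{jk}}{1-\varrho_{jk}}\ge2\varrho_{jk}$. By \eqref{Dioph}, the values of $\sigma$ on $\{j\}\cup(j,k]$ differ pairwise by at least $\Delta=\lceil n/(18|j-k|)\rceil$. To each $l\in(j,k]$ attach the $\Delta$ consecutive ranks that start at $\sigma(l)$ and run towards $\sigma(j)$. These sets are disjoint and omit $\sigma(j)$. Each index $i$ with a rank attached to $l$ has $F_{ji}\ge F_{jl}$. So $\Delta\sum_{l\in(j,k]}F_{jl}\le\eps s_j$, which proves \eqref{SumF}.

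Now let $s_k\ge2s_j$. There are $s_k-s_j\ge s_j$ indices $l$ with $s_j<s_l\le s_k$, and each has $F_{jl}\ge2\varrho_{jk}$. So $\varrho_{jk}\le\eps$ by \eqref{Hyp}. Choose $m\ge1$ with $2\cdot3^{m-1}\le S_{jk}<2\cdot3^m$. The values of $s$ are at least $1$ and form a progression of step $1$. We can therefore go from $s_j$ to $s_k$ by $m-1$ steps of ratio in $[2,3)$ and a last step of ratio at least $2$. Hence $\varrho_{jk}\le\eps^m\le9^{-40m}\le S_{jk}^{-40}$.
\end{proof}

\subsection{The eigenvectors}
Fix a localized solution and let $b_l=-M(l,l+1)\ge0$. Define $A$ by $A_{jj}=0$ and
\[
A_{jk}=\frac{\prod_{\min(j,k)\le l<\max(j,k)}b_l}{\prod_{l\in(j,k]}|x_j-x_l|},\qquad j\ne k .
\]

\begin{lemma}\label{Eigvec}
If $\|A\|\le10^{-2}$, then {\rm(a)} and {\rm(b)} are strict, and for $\theta>0$
\begin{equation}\label{Rlow}
\log R_k^-(\theta)\ge-10\sum_{i<k\le l}\frac{x_i}{x_i+\theta}A_{il}^2,\qquad
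\log R_k^+(\theta)\ge-10\sum_{l\le k<i}\frac{x_i}{x_i+\theta}A_{il}^2 .
\end{equation}
The sums run over $i$ and $l$.
\end{lemma}
\begin{proof}
By (b), each $U_k$ is invertible and $\delta_k=|\det U_k/\det U_{k-1}|$ lies in $[2^{-1/2},2^{1/2}]$. Let $\bv g_k$ be the unique vector supported in $[1,k]$, with $g_k(k)=1$, that is orthogonal to $\bv u_1,\dots,\bv u_{k-1}$. Cramer's rule gives $|\bv u_k^T\bv g_k|=\delta_k$. For $k<n$, the vector $(x_kI-M)\bv g_k-b_k\bv g_{k+1}$ is supported in $[1,k]$ and orthogonal to $\bv u_1,\dots,\bv u_k$, so it vanishes. Multiplying it by $\bv u_j^T$ and iterating, we get
\[
|\bv u_j^T\bv g_k|=\delta_jA_{jk}\qquad(j>k).
\]
Since $U$ is orthogonal, $|\det U(k+1{:}n,k+1{:}n)|=|\det U_k|$. So the same construction works from the other end. It gives $\bv g_k'$ supported in $[k,n]$, with $g_k'(k)=1$, orthogonal to $\bv u_{k+1},\dots,\bv u_n$, and with
\[
|\bv u_k^T\bv g_k'|=\delta_k^{-1},\qquad|\bv u_j^T\bv g_k'|=\delta_j^{-1}A_{jk}\qquad(j<k).
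\]
Expanding in the $\bv u_j$ yields
\[
1\le\|\bv g_k\|^2\le\delta_k^2+2\cdot10^{-4},\qquad1\le\|\bv g_k'\|^2\le\delta_k^{-2}+2\cdot10^{-4}.
\]
Hence $|\delta_k^2-1|<3\cdot10^{-4}$, and (b) is strict. Also $\|\bv g_k-\bv e_k\|^2=\|\bv g_k\|^2-1<5\cdot10^{-4}$. So $|u_k(k)|\ge\delta_k-\|\bv g_k-\bv e_k\|>0.9$, and (a) is strict.

Let $P$ and $P'$ have columns $\bv g_k$ and $\bv g_k'$. For $k<l$ the vectors $\bv g_k$ and $\bv g_l'$ have disjoint supports. For $k>l$ they lie in the spans of disjoint sets of eigenvectors. For $k=l$ their inner product is $1$. Thus $P^{-1}=P'^T$. The entries of $U^TP$ are bounded in modulus by those of $\sqrt2(I+A)$, so $\|P\|\le1.01\sqrt2$. As $P$ is upper triangular,
\[
Z:=U(k{:}n,1{:}k-1)=P(k{:}n,k{:}n)\;(P'^TU)(k{:}n,1{:}k-1).
\]
It follows that $\|Z\|\le0.03$ and $\|Z\bv e_i\|^2\le5\sum_{l\ge k}A_{il}^2$.

Put $X=\diag(x_1,\dots,x_{k-1})$ and $Y=X^{1/2}(\theta I+X)^{-1/2}$. The matrix $M(1{:}k-1,1{:}k-1)-U_{k-1}XU_{k-1}^T$ is positive semidefinite, and $U_{k-1}^TU_{k-1}=I-Z^TZ$. Therefore
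\[
R_k^-(\theta)\ge\frac{\det\big(\theta I+X^{1/2}(I-Z^TZ)X^{1/2}\big)}{\det(\theta I+X)}=\det(I-YZ^TZY)\ge e^{-2\operatorname{tr}(YZ^TZY)} .
\]
This is the first bound in \eqref{Rlow}. The second follows by reversing the order of the indices.
\end{proof}

\subsection{The resolvent on the negative axis}
For $\theta\ge0$ let $G=(\theta I+M)^{-1}$, and let
\[
c_k(\theta)=\min_{f(k)=1}\Big(\bv f^TK_\tau\bv f+\theta\sum_{l\ne k}\frac{f(l)^2}{d_l}\Big),
\]
which is nondecreasing in $\theta$. Call the minimizer $\bv h_k^\theta$, and extend it by zero outside $[1,n]$. It is proportional to column $k$ of $(K_\tau+\theta D^{-1})^{-1}=D^{1/2}GD^{1/2}$. This matrix is entrywise nonnegative, being the inverse of a positive definite matrix with nonpositive off-diagonal entries. Its $(k,k)$ entry is $1/(c_k(\theta)+\theta/d_k)$. Hence
\begin{equation}\label{Green}
G(k,k)=\frac1{\theta+d_kc_k(\theta)},\qquad G(k,j)^2=G(k,k)\,G(j,j)\,h_j^\theta(k)\,h_k^\theta(j).
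\end{equation}
At $\theta=x_k$, condition (a) gives $x_kG(k,k)=\sum_j\frac{x_k}{x_k+x_j}u_j(k)^2\in[\frac38,\frac58]$. Equivalently,
\begin{equation}\label{dc}
\tfrac35x_k\le d_kc_k(x_k)\le\tfrac53x_k .
\end{equation}

\begin{lemma}\label{Resolvent}
Let $\xi\le1$, $j\ne k$, $l\in(j,k]$ and $\theta=x_j$. Then
\[
\big(x_jG(k,j)\big)^2\lesssim\min\Big\{e^{-|j-k|/(240\ell_j)},\ \varrho_{jk}S_{jk},\ \min(1,s_l/s_j)^6\Big\}.
\]
\end{lemma}
\begin{proof}
In Steps 1--3 the indices are arbitrary. In Steps 1 and 2 we work to the right of $k$; the left side is treated in the same way.

\smallskip\noindent{\bf Step 1: convexity.}
Let $\bv h=\bv h_k^\theta$, with any $\theta\ge0$. For $k<l\le n$, its equation and \eqref{Hyp} give $2\cosh\xi\,(1+\theta/d_l)h(l)\le h(l-1)+h(l+1)$. So
\[
h(l-1)-2h(l)+h(l+1)\ge V_lh(l),\qquad V_l:=\xi^2+2\theta/d_l .
\]
Since $h(n)\ge h(n+1)=0$, summation gives $h(l-1)-h(l)\ge\sum_{l\le l'\le n}V_{l'}h(l')$. Thus $\bv h$ is nonincreasing away from $k$, and $0\le h\le1$. A second summation gives
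\begin{equation}\label{Drop}
h(m)\Big(1+\sum_{i<l\le m}(l-i)V_l\Big)\le h(i),\qquad k\le i<m\le n .
\end{equation}

\smallskip\noindent{\bf Step 2: decay.}
We prove, by induction on increasing $s_j$, that for all $k$ and $l$
\begin{equation}\label{Up}
h_k^{x_j}(l)\le2e^{-|l-k|/(240\ell_j)},\qquad c_k(x_j)\ge\frac1{1200\ell_j},\qquad d_j\le2000x_j\ell_j .
\end{equation}
Let $\bv h=\bv h_k^{x_j}$ and $w=\lceil72\ell_j\rceil$. As $\ell_j\ge\frac12$, we have $w\le74\ell_j$. We claim that $h(i+2w)\le h(i)/2$ for $i\ge k$. This is trivial if $i+2w>n$. Otherwise it suffices to show that the sum in \eqref{Drop}, with $m=i+2w$, is at least $1$.

If $\xi n\ge s_j/4$, that sum is at least $w^2\xi^2\ge1$. If $\xi n<s_j/4$, Lemma \ref{Golden} provides $l\in(i+w,i+2w]$ with $\sigma(l)\le s_j/4$, and so $s_l\le s_j/2$. By the induction hypothesis and Lemma \ref{Gaps},
\[
d_l\le2000\,\varrho_{jl}S_{jl}\,x_j\ell_j\le2000\cdot2^{-39}x_j\ell_j .
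\]
Hence $(l-i)V_l\ge1$, and the claim follows.

The claim implies the first bound in \eqref{Up}. It also shows that $\bv h$ drops by at least $\frac12$ within $2w$ steps of $k$. Since $t_l\le\frac12$, the Cauchy--Schwarz inequality gives
\[
c_k(x_j)\ge\bv h^TK_\tau\bv h\ge\tfrac12\sum_{l=0}^n\big(h(l+1)-h(l)\big)^2\ge\frac1{16w}.
\]
This yields the second bound. The third follows from it and \eqref{dc}, with $k=j$.

\smallskip\noindent{\bf Step 3: an upper bound for $c_k$.}
We prove, by induction on decreasing $s_k$, that
\begin{equation}\label{Down}
c_k(x_k)\le40\big(c_k(0)+1/\ell_k\big).
\end{equation}
Let $\bv h=\bv h_k^0$, so that $K_\tau\bv h=c_k(0)\bv e_k$. Put $\chi(l)=\max(0,1-36|l-k|/\ell_k)$, and use the test vector $f(l)=\chi(l)h(l)$. Expanding both sides verifies the usual localization identity
\[
\bv f^TK_\tau\bv f=\sum_l\chi(l)^2h(l)(K_\tau\bv h)(l)+\tau\sum_lt_lh(l)h(l+1)\big(\chi(l+1)-\chi(l)\big)^2 .
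\]
The increments of $\chi$ are at most $36/\ell_k$ in modulus, and its total variation is at most $2$. So $\bv f^TK_\tau\bv f\le c_k(0)+36/\ell_k$.

Indices in the support of $\chi$ are less than $\ell_k/18$ apart. By \eqref{Dioph}, their $s$-values differ pairwise by more than $s_k$. Hence those other than $s_k$, listed in increasing order, exceed $2s_k,3s_k,\dots$. For these $l$, the induction hypothesis and \eqref{dc} give $1/d_l\le67(c_l(0)+1/\ell_l)/x_l$. By the definition of $c_l(0)$, we also have $h(l)^2c_l(0)\le\bv h^TK_\tau\bv h=c_k(0)$. Finally $1/\ell_l=S_{kl}/\ell_k$, and $\varrho_{kl}S_{kl}\le S_{kl}^{-39}$ by Lemma \ref{Gaps}. Therefore
\[
x_k\sum_{l\ne k}\frac{f(l)^2}{d_l}\le67\big(c_k(0)+1/\ell_k\big)\sum_{m\ge2}m^{-39}\le c_k(0)+1/\ell_k ,
\]
and \eqref{Down} follows.

\smallskip\noindent{\bf Step 4: conclusion.}
Let $j,k,l$ and $\theta$ be as in the statement. By \eqref{Green},
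\[
\big(x_jG(k,j)\big)^2\le x_jG(k,k)\cdot h_j^{x_j}(k),
\]
and both factors on the right are at most $1$. The first bound of the lemma now follows from \eqref{Up}.

If $s_l<s_j$, then $|l-j|\ge\ell_j/18$ by \eqref{Dioph}. So \eqref{Drop} and \eqref{Up} give
\[
h_j^{x_j}(k)\le h_j^{x_j}(l)\le\frac{d_l}{2x_j|l-j|}\lesssim\varrho_{jl}S_{jl}\lesssim(s_l/s_j)^6 .
\]
This proves the third bound. Taking $l=k$, it also proves the second when $s_k<s_j$. If $s_k>s_j$, we use \eqref{Green}, \eqref{dc}, \eqref{Up} and \eqref{Down}:
\[
x_jG(k,k)\le\frac{x_j}{d_kc_k(x_j)}\lesssim\varrho_{jk}\,\frac{c_k(0)+1/\ell_k}{c_k(x_j)}\lesssim\varrho_{jk}\Big(1+\frac{\ell_j}{\ell_k}\Big)\lesssim\varrho_{jk}S_{jk}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{Strict}}\label{Closing}
Suppose first that $\xi\ge20$. Then $t_l\le e^{-\xi}$, so $c_k(x_k)\ge1-2e^{-\xi}$, and \eqref{dc} gives $d_k\le2x_k$. Thus $b_l\le2e^{-\xi}\sqrt{x_lx_{l+1}}$. The numerator of $A_{jk}$ is then at most $(2e^{-\xi})^{|j-k|}\prod_{l\in(j,k]}(x_j+x_l)$. By \eqref{SumF} and $1/\ell_j\le1+\xi$,
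\[
A_{jk}\le\big(2e^{-\xi+18\eps(1+\xi)}\big)^{|j-k|}\le10^{-4|j-k|}.
\]
So $\|A\|\le10^{-2}$, and Lemma \ref{Eigvec} settles this case.

Now let $\xi\le1$. For $k<j$ and $\theta=x_j$, the cofactor formula reads
\[
G(k,j)=\frac{b_k\cdots b_{j-1}\,R_k^-(x_j)R_j^+(x_j)}{\prod_{l=k}^j(x_j+x_l)},
\quad\text{so that}\quad
A_{jk}=\frac{2x_jG(k,j)}{R_k^-(x_j)R_j^+(x_j)}\exp\sum_{l\in(j,k]}F_{jl}.
\]
For $k>j$ the second formula holds with $R^-$ and $R^+$ exchanged. Put $v=|j-k|/\ell_j$. We use (c), \eqref{SumF}, and the geometric mean of the three bounds of Lemma \ref{Resolvent}. For any $l\in(j,k]$ they give
\[
A_{jk}\lesssim S_{jk}(\varrho_{jk}S_{jk})^{1/6}\,e^{18\eps v-v/1440}\min(1,s_l/s_j).
\]
The two bounds on $\varrho_{jk}$ in Lemma \ref{Gaps} give $\varrho_{jk}^{1/6}\lesssim(\eps v)^{1/12}S_{jk}^{-40/12}$. Absorbing $v^{1/12}$ in the exponential, we obtain
\begin{equation}\label{Abound}
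A_{jk}\lesssim\eps^{1/12}S_{jk}^{-2}\,W_{jk}\min(1,s_l/s_j),\qquad W_{jk}:=e^{-|j-k|/(2000\ell_j)}.
\end{equation}

For $Q=1,2,4,\dots$, let $J_Q=\{i:Q/2<s_i\le Q\}$. By \eqref{Dioph}, the elements of $J_Q$ are at least $n/(18Q)$ apart. Summing geometric series,
\begin{equation}\label{Count}
\sum_{k\in J_Q}W_{jk}\lesssim1+Q/s_j\quad\text{for each }j,\qquad\sum_{j\in J_Q}W_{jk}\lesssim1\quad\text{for each }k.
\end{equation}
The factor $S_{jk}^{-2}$ in \eqref{Abound} makes the sums over $Q$ converge. So all row and column sums of $A$ are $\lesssim\eps^{1/12}$, and the same holds for $\|A\|$. For small $\eps$, Lemma \ref{Eigvec} applies, and (a) and (b) are strict.

It remains to treat (c). If $i<k\le l$, then $k\in(i,l]$, and \eqref{Abound} gives $A_{il}\lesssim\eps^{1/12}W_{ik}\min(1,s_k/s_i)$. We also have $\sum_lA_{il}\lesssim1$, and $x_i/(x_i+x_j)\lesssim\min(1,s_i/s_j)$ by Lemma \ref{Gaps}. With \eqref{Count}, this yields
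\[
\sum_{i<k\le l}\frac{x_i}{x_i+x_j}A_{il}^2\lesssim\eps^{1/12}\sum_Q\min\Big(1,\frac{s_k}Q\Big)\min\Big(1,\frac Q{s_j}\Big)\lesssim\eps^{1/12}\Big(1+\log\max\Big(1,\frac{s_k}{s_j}\Big)\Big).
\]
The other sum in \eqref{Rlow} obeys the same bound. For small $\eps$ we conclude that
\[
R_k^\pm(x_j)\ge e^{-1/2}\min(1,s_j/s_k)^{1/2}>\tfrac12\min(1,s_j/s_k).
\]
This proves Lemma \ref{Strict}, and with it Theorem \ref{Main}. \qed

\subsection{Symmetric solutions}

\begin{lemma}\label{Power}
Let $p>1$ and $a\ge0$. If $\lam_k/(k+a)^p$ is nondecreasing for $2\le k\le N$, then $\Phi_k\le(k+a)\,\pi\tan\frac\pi{2p}$.
\end{lemma}
\begin{proof}
The function $\psi(y)=\log\frac{1+y^p}{|1-y^p|}$ increases on $(0,1)$ and decreases on $(1,\infty)$. Hence $\Phi_k\le\sum_{i\ne1,k}\psi\big(\frac{i+a}{k+a}\big)\le(k+a)\int_0^\infty\psi$. Expanding the logarithm shows that the integral is $\sum_{m\ge1\text{ odd}}4p/(p^2m^2-1)=\pi\tan\frac\pi{2p}$.
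\end{proof}

Theorem \ref{Main} with $\gamma=1$ and all $r_k=1$ now gives the following.

\begin{coro}\label{Symm}
If $\Phi_k\le\eps_0k$ for $2\le k\le N$, then $0=\lam_1<\dots<\lam_N$ is the spectrum of a symmetric network tridiagonal matrix. This is the case, for every $N$, if $\lam_k/k^p$ is nondecreasing for some $p>1$ with $\pi\tan\frac\pi{2p}\le\eps_0$.
\end{coro}

\section{Necessary asymmetry and the MSF}\label{Limits}

We start with two necessary conditions. The first uses the sign-change argument of Forsythe and Straus \cite{FS}; for symmetric $L$ it is the bound of \cite[Theorem 3.3]{DEP}.

\begin{lemma}\label{Nec}
Let $L$ be network tridiagonal with eigenvalues $0=\lam_1<\dots<\lam_N$, and let $t=\min_kt_k$. Then
\begin{align}
\frac{\lam_N-\lam_2}{\lam_N+\lam_2}&\ge2t\cos\frac\pi N,\label{Nec1}\\
\Phi_k&\le\sum_{i\ne1,k}\log\Big(1+\frac{\lam_k}{\lam_i}\Big)+\frac N2\log\gamma(L)+\log N,\qquad2\le k\le N.\label{Nec2}
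\end{align}
\end{lemma}
\begin{proof}
Let $y_\pm(k)=(\pm1)^k\sin(k\pi/N)$. Then
\[
\bv y_+^TK\bv y_+\le\big(1-2t\cos\tfrac\pi N\big)\|\bv y_+\|^2,\qquad\bv y_-^TK\bv y_-\ge\big(1+2t\cos\tfrac\pi N\big)\|\bv y_+\|^2 .
\]
The vectors $D^{-1/2}\bv y_\pm$ have equal norms. Comparing their Rayleigh quotients for $D^{1/2}KD^{1/2}$ gives \eqref{Nec1}.

Let $\bv v_k$ be the unit eigenvectors of the symmetric matrix $\diag(\bv\mu)^{1/2}L\diag(\bv\mu)^{-1/2}$. Taking residues in the corner entry of its resolvent shows that $|v_k(1)v_k(N)|\prod_{i\ne k}|\lam_i-\lam_k|$ does not depend on $k$. With $\sum_i\mu_i=1$ we have $v_1(i)^2=\mu_i$, so
\[
1\ge|v_k(1)v_k(N)|=\sqrt{\mu_1\mu_N}\prod_{i\ne1,k}\frac{\lam_i}{|\lam_i-\lam_k|}.
\]
Some $\mu_i$ is at least $1/N$, and hence $\mu_1\mu_N\ge N^{-2}\gamma(L)^{-n}$. This gives \eqref{Nec2}.
\end{proof}

\begin{thm}\label{Sharp}
Let $N\ge3$, $\gamma\ge1$ and $\beta=\sqrt\gamma-1$. The list $\lam_1=0$, $\lam_k=(k+\beta N)^2$, $2\le k\le N$, satisfies $\Phi_k\le\pi(k+N\log\gamma)$ for all $k$. It is not the spectrum of any network tridiagonal matrix whose ratios all equal $\gamma$.
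\end{thm}
\begin{proof}
Put $q=\sqrt\gamma$. If $\gamma\le4$, then $\beta\le\log\gamma$, and Lemma \ref{Power} with $p=2$ gives the bound on $\Phi_k$. If $\gamma>4$, we use that the $i$-th term of $\Phi_k$ is at most $\log(qN/|i-k|)$, and that $\sum_{m=1}^N\log(N/m)\le N$. So $\Phi_k\le N\log q+2N\le2N\log\gamma$.

A matrix with all ratios $\gamma$ has $t=q/(1+q^2)$. Then \eqref{Nec1} requires
\[
\frac{\lam_N}{\lam_2}\ge\frac{1+q^2+2q\cos(\pi/N)}{1+q^2-2q\cos(\pi/N)}\ge\frac{q^2+q+1}{\beta^2+\pi^2q/N^2}.
\]
Since $N\ge3$, our list has
\[
\frac{\lam_N}{\lam_2}=\frac{q^2}{(\beta+2/N)^2}\le\frac{q^2}{\beta^2+(12q-8)/N^2}.
\]
The two bounds are incompatible, because $(q^2+q+1)(12q-8)\ge12q^3>\pi^2q^3$.
\end{proof}

When the MSF is negative only on a bounded interval away from $0$, the ratio $\lam_N/\lam_2$ must stay bounded. In that situation we can compare our matrix with every other solution, for each individual spectrum.

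\begin{coro}\label{Least}
Let $0=\lam_1<\lam_2<\dots<\lam_N\le\kappa\lam_2$, with $N\ge4\sqrt\kappa$. Let $\gamma_*$ be the infimum of $\gamma(L)$ over all network tridiagonal $L$ with this spectrum. Then
\[
\frac{\Phi}{3\kappa^2N}\le\log\gamma_*\le\frac{\Phi}{\eps_0N}.
\]
\end{coro}
\begin{proof}
The upper bound is Theorem \ref{Main} with constant ratios. For the lower bound, let $L$ have this spectrum and put $\gamma=\gamma(L)$. All $t_k$ are at least $1/(1+\gamma)$, so \eqref{Nec1} gives
\[
1+\gamma\ge2\cos\frac\pi N\cdot\frac{\kappa+1}{\kappa-1}\ge2\Big(1-\frac1{3\kappa}\Big)\Big(1+\frac2\kappa\Big)\ge2+\frac2\kappa .
\]
Hence $\kappa\log\gamma\ge1$. By \eqref{Nec2}, $\Phi/N\le\kappa+1+\frac12\log\gamma\le3\kappa^2\log\gamma$.
\end{proof}

\begin{example}
Suppose that the MSF is negative on $[\eta_1,\eta_2]$, with $0<\eta_1<\eta_2$. Let $\lam_2,\dots,\lam_N$ be equally spaced from $\eta_1$ to $\eta_2$, as in the experiments of \cite{DEP}. The $i$-th term of $\Phi_k$ is at most $\log\frac{2\eta_2}{\eta_2-\eta_1}+\log\frac N{|i-k|}$. So $\Phi/N\le2+\log\frac{2\eta_2}{\eta_2-\eta_1}$. By Theorem \ref{Main}, a single ratio $\gamma$, depending only on $\eta_2/\eta_1$, realizes these spectra for every number of agents.
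\end{example}

\section{Conclusions}\label{Concl}
Under \eqref{HypR} and \eqref{HypS}, the spectrum and both null vectors of a tridiagonal Laplacian can be prescribed together. This covers every spectrum considered in \cite{DEP} once $\gamma$ is large, and it gives symmetric matrices when $\lam_k/k^p$ is nondecreasing for large $p$.

Two questions remain. Condition \eqref{HypS} is only sufficient, so an exact description of the symmetric spectra for $N\ge5$ is still missing. Also, the value of $\eps_0$ that comes out of the proof is far too small for practical design, and we have not tested Algorithm \ref{Algo} numerically. By Theorem \ref{Sharp}, the best constant is at most $\pi$ and the best exponent in Corollary \ref{Symm} is at least $2$. We do not know their values.

\end{document}
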